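\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell,pifont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\allowdisplaybreaks

\title{One Envelope for SimFBO: Towards a Short and Elementary\\
Analysis of Federated Bilevel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The federated bilevel algorithms SimFBO and ShroFBO of Yang, Xiao and Ji converge with a linear speedup under local updates and client sampling without replacement. The original proof couples three descent recursions, and needs the solutions of the lower-level problem and of a linear system to have Lipschitz derivatives. In this paper, we give a short, self-contained proof with a single recursion. Our Lyapunov function is a Moreau-type envelope: the minimum, over the graph of the two solution maps, of the objective plus a squared distance to the current iterate. Its descent follows by expanding one square. We obtain the same convergence rate and the same sample and communication complexities for both algorithms, without using third derivatives of the lower-level functions or second derivatives of the upper-level functions.
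\end{abstract}

\section{Introduction}
Hyperparameter selection and meta-learning optimize one set of parameters through the solution of a second training problem~\cite{franceschi}. When the data are spread over $n$ clients, this leads to federated bilevel optimization (FBO):
\begin{align}\label{eq:problem}
&\min_{x\in\mathbb{R}^{d_x}}\ \Phi(x)=F\big(x,y^*(x)\big):=\sum_{i=1}^n p_if_i\big(x,y^*(x)\big)\nonumber\\
&\ \ \text{s.t.}\ \ y^*(x)=\argmin_{y\in\mathbb{R}^{d_y}}G(x,y),\qquad G:=\sum_{i=1}^n p_ig_i .
\end{align}
Here $p$ is a probability vector, and client $i$ can sample the derivatives of $f_i$ and $g_i$. Early methods~\cite{fednest,fedmbo,aggitd} spend several communication rounds on each estimate of $\nabla\Phi$. Yang, Xiao and Ji~\cite{simfbo} introduced SimFBO and ShroFBO, which update $x$, $y$ and an auxiliary vector $v$ together in every round. For $T$ rounds with $P$ sampled clients and about $\btau$ local steps, their main theorem bounds the smallest expected squared gradient norm by
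\begin{align}\label{eq:source}
\mathcal{O}\Big(\frac{M_1(n-P)}{n}\sqrt{\frac{\btau}{PT}}\Big)+\mathcal{O}\Big(M_2\sqrt{\frac{1}{P\btau T}}\Big)+\mathcal{O}\Big(\frac{M_3}{\btau T}\Big),
\end{align}
where $M_1,M_2,M_3$ are problem constants. Like the single-machine analyses in~\cite{alset,soba,stsa}, the proof follows the objective together with tracking errors, here $\|y-y^*(x)\|^2$ and $\|v-v^*(x)\|^2$. Its length has three causes.
\begin{itemize}
\item First, the targets $y^*(x)$ and $v^*(x)$ move with the noise in $x$. Averaging this noise out takes a Taylor expansion of both maps, and hence Lipschitz third derivatives of $g_i$. The remedies known on a single machine change the algorithm~\cite{masoba} or compare each iterate with all earlier ones~\cite{huang}.
\item Second, each variable has its own descent inequality, drift bound and second-moment bound, and these must be balanced against each other.
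\item Third, the local copies of $v$ are not projected, so a separate argument is used to bound them.
\end{itemize}

\subsection{Our Contributions}
We prove \eqref{eq:source} for the unchanged algorithms while avoiding all three steps. Table~\ref{tb:compare} compares the proof with the closest ones that we know.

\medskip\noindent
{\bf One Lyapunov function with a fixed target.} Write $z=(x,y,v)$ and $z^*(u)=(u,y^*(u),v^*(u))$. For a suitable diagonal matrix $W$, we use
\[
\Psi(z)=\min_u\Big\{\Phi(u)+\tfrac12\|z-z^*(u)\|_W^2\Big\}.
\]
Setting $u=x$ instead of minimizing gives back the usual Lyapunov function. With the minimum, we can bound $\Psi$ at the next iterate using the {\em old} $u$. The target then stays fixed during the round, and the bound is an exact quadratic in the step. Reusing the old minimizer is the device of Davis and Drusvyatskiy~\cite{dd}. What we add is the envelope over the graph of $z^*$, and the fact that the joint update of $(x,y,v)$ is a descent direction for it (Proposition~\ref{pps:direction}).

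\medskip\noindent
{\bf One estimate for a communication round.} The update direction satisfies a Lipschitz inequality whenever {\em one} of the two points has bounded $v$. The server iterate is such a point. A round is therefore one biased stochastic step in $z$, and we need no pathwise bound on the local iterates.

\medskip\noindent
{\bf The same guarantees under weaker assumptions.} We use only that $z^*$ is Lipschitz, so the hypotheses of~\cite{simfbo} on $\nabla^2f_i$ and $\nabla^3g_i$ can be dropped. The proof relies on nothing beyond the implicit function theorem and elementary inequalities.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|l}
\hline\hline
{\bf Analysis} & \makecell{Local steps and\\client sampling} & \makecell{Lipschitz $z^*$\\suffices} & Quantities followed over time\\
\hline\hline
SOBA~\cite{soba}, STSA~\cite{stsa} & \xmark & \xmark & objective, tracking errors\\\hline
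Huang et al.~\cite{huang} & \xmark & \cmark & \makecell[l]{objective, tracking errors,\\distances to all past iterates}\\\hline
Yang, Xiao and Ji~\cite{simfbo} & \cmark & \xmark & objective, tracking errors\\\hline
This paper & \cmark & \cmark & one envelope\\\hline
\end{tabular}
\caption{Analyses of simultaneous stochastic bilevel updates without momentum.}
\label{tb:compare}
\end{table}

\section{SimFBO and ShroFBO: A Single Recursion}
\subsection{Preliminary: The Federated Hypergradient}
Fix a probability vector $w$, and let $\tPhi,\widetilde F,\widetilde G,\widetilde y^*$ be the objects in \eqref{eq:problem} with $w$ in place of $p$. For $z=(x,y,v)$, define
\[
D_i(z):=\begin{pmatrix}
\nabla_xf_i(x,y)-\nabla^2_{xy}g_i(x,y)v\\
\nabla_yg_i(x,y)\\
\nabla^2_{yy}g_i(x,y)v-\nabla_yf_i(x,y)
\end{pmatrix},\qquad D:=\sum_{i=1}^nw_iD_i .
\]
Subscripts $x,y,v$ denote the three blocks of such a vector. Let $\widetilde v^*(u):=[\nabla^2_{yy}\widetilde G]^{-1}\nabla_y\widetilde F$, evaluated at $(u,\widetilde y^*(u))$, and from now on let $z^*(u):=(u,\widetilde y^*(u),\widetilde v^*(u))$. Under Assumption~\ref{as:convex} below, the implicit function theorem applied to $\nabla_y\widetilde G(u,\widetilde y^*(u))=0$ shows that $\widetilde y^*$ is continuously differentiable, with Jacobian $-[\nabla_{yy}^2\widetilde G]^{-1}\nabla^2_{yx}\widetilde G$. The chain rule then gives the standard identity~\cite{ghadimi,soba}
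\begin{align}\label{eq:hyper}
D\big(z^*(u)\big)=\big(\nabla\tPhi(u),\,0,\,0\big).
\end{align}

\subsection{Local and Server-side Updates}
{\bf Local updates.} Let $\widehat D_i$ be $D_i$ with all derivatives replaced by sampled ones. Each client draws fresh, independent samples at each step. In round $t$, the server draws a uniformly random set $C^{(t)}$ of $P$ distinct clients, independently of the past and of the samples. Client $i\in C^{(t)}$ starts from $z_i^{(t,0)}=z^{(t)}$ and computes
\begin{align}\label{eq:local}
z_i^{(t,k+1)}=z_i^{(t,k)}-a_i^{(t,k)}\diag(\eta_xI,\eta_yI,\eta_vI)\,\widehat D_i\big(z_i^{(t,k)}\big),\qquad 0\le k<\tau_i^{(t)},
\end{align}
with prescribed coefficients $a_i^{(t)}=(a_i^{(t,k)})_k$. We write $\eta:=\max\{\eta_x,\eta_y,\eta_v\}$.

\medskip\noindent
{\bf Server-side updates.} The server stepsizes are $\gamma_x$, $\gamma_y=c_y\gamma_x$ and $\gamma_v=c_v\gamma_x$. Put $\Gamma:=\diag(I,c_yI,c_vI)$ and $\rho^{(t)}:=\sum_jp_j\|a_j^{(t)}\|_1$. Let $\Pi$ be the projection onto $Z:=\{z:\|v\|\le r\}$, with the radius $r$ given below. Starting from $z^{(0)}\in Z$, the server aggregates the directions used in \eqref{eq:local} and sets
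\begin{align}\label{eq:server}
z^{(t+1)}=\Pi\big(z^{(t)}-\rho^{(t)}\gamma_x\Gamma h^{(t)}\big),\qquad
h^{(t)}:=\frac nP\sum_{i\in C^{(t)}}w_i\sum_{k}\frac{a_i^{(t,k)}}{\|a_i^{(t)}\|_1}\widehat D_i\big(z_i^{(t,k)}\big).
\end{align}
SimFBO is the case $w_i=p_i\|a_i^{(t)}\|_1/\rho^{(t)}$. As in~\cite{simfbo}, these weights are taken to be independent of $t$, so that $\tPhi$ is defined. ShroFBO is the case $w_i=p_i$.

\section{Main Result}
\subsection{Assumptions and Definitions}
Norms are Euclidean for vectors and spectral for matrices, and $\|d\|_W^2:=\langle Wd,d\rangle$.
\begin{definition}
A random point $x$ is $\epsilon$-stationary for $\tPhi$ if $\E\|\nabla\tPhi(x)\|^2\le\epsilon$.
\end{definition}
\begin{assumption}\label{as:convex}
Each $f_i$ is $C^1$, each $g_i$ is $C^2$ and $\mu_g$-strongly convex in $y$, and $\inf\tPhi>-\infty$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $f_i$ is $L_f$-Lipschitz, $\nabla f_i$ and $\nabla g_i$ are $L_1$-Lipschitz, and $\nabla^2g_i$ is $L_2$-Lipschitz.
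\end{assumption}
\noindent
The projection radius is $r:=L_f/\mu_g$, so that $z^*(u)\in Z$ for every $u$.
\begin{assumption}\label{as:var}
The sampled versions of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are unbiased, with mean squared errors at most $\sigma_f^2$, $\sigma_g^2$ and $\sigma_{gg}^2$, respectively.
\end{assumption}
\begin{assumption}\label{as:het}
For every $x$, $\sum_iw_i\|\nabla_yg_i(x,\widetilde y^*(x))\|^2\le\sigma_{gh}^2$.
\end{assumption}
\begin{assumption}\label{as:weights}
There are $\btau\ge1$ and a constant $\beta\ge1$ such that, for all $i,t,k$,
\[
w_i\le\beta/n,\qquad 0\le a_i^{(t,k)}\le\beta,\qquad \btau/\beta\le\|a_i^{(t)}\|_1\le\beta\btau .
\]
\end{assumption}
\noindent
All of these conditions are used in~\cite{simfbo}. Assumption~\ref{as:het} is the special case $y=\widetilde y^*(x)$ of Assumption~4 there, whose constant $\sigma_{gh}$ enters $M_1$. Assumption~\ref{as:weights} follows from the conventions in Appendix~B there, with $\btau$ the average number of local steps. The lower bound on $\tPhi$ and the condition $z^{(0)}\in Z$ are implicit in its final summation and in its Lemma~2.

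\medskip\noindent
We use the constants
\begin{gather*}
L:=3L_1+rL_2,\qquad \kappa:=L/\mu_g,\qquad \ell:=1+\kappa^2,\qquad \theta:=\frac{n-P}{nP},\\
\sigma^2:=\sigma_g^2+4\sigma_f^2+8r^2\sigma_{gg}^2,\qquad \chi^2:=(L_f+rL_1)^2+\sigma_{gh}^2,
\end{gather*}
and let the stepsize ratios be any constants with
\begin{align}\label{eq:ratio}
c_y\ge8\kappa\ell^2,\qquad c_v\ge8\kappa\ell .
\end{align}
Assumptions~\ref{as:convex}--\ref{as:weights} and \eqref{eq:ratio} are in force from now on. The letter $K$ denotes a constant, possibly changing from line to line, that depends only on $\mu_g,L,\sigma_{gg},\beta,c_y,c_v$. We write $a\lesssim b$ for $a\le Kb$.

\begin{definition}[Envelope]
Let $W:=L\diag\big(3\ell I,\frac{8\kappa\ell}{c_y}I,\frac{8\kappa}{c_v}I\big)$ and
\begin{align}\label{eq:envelope}
\Psi(z):=\min_{u\in\mathbb{R}^{d_x}}\Big\{\tPhi(u)+\tfrac12\|z-z^*(u)\|_W^2\Big\}.
\end{align}
\end{definition}
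\noindent
The minimum is attained, since the expression in braces is continuous in $u$ and at least $\inf\tPhi+\frac32L\ell\|x-u\|^2$. The minimizer need not be unique, and we never differentiate $\Psi$.

\subsection{Convergence and Complexity Analysis}
The first proposition is the main step. The residual $e$ in \eqref{eq:envelope} plays the part of the gradient in the usual analysis of SGD.

\begin{proposition}[Descent direction]\label{pps:direction}
Let $z=(x,y,v)$, let $u$ attain the minimum in \eqref{eq:envelope}, and put $e:=z-z^*(u)$. Then
\[
\langle We,\Gamma D(z)\rangle\ge2L^2\|e\|^2
\qquad\text{and}\qquad
\max\big\{\|D(z)\|,\|\nabla\tPhi(x)\|\big\}\le5\ell L\|e\| .
\]
\end{proposition}
\noindent
Next, we compare the aggregate of one round with $D(z)$. In the following two propositions, round $t$ starts from a fixed point $z^{(t)}=z=(x,y,v)\in Z$, and expectations are over this round only.

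\begin{proposition}[One round]\label{pps:round}
Let $H:=\sum_iw_i\|D_i(z)\|^2$. If $\beta(2L+4\sigma_{gg})\eta\btau\le1$, then
\[
\|\E h^{(t)}-D(z)\|^2\lesssim(\eta\btau)^2(\sigma^2+H),\qquad
\E\|h^{(t)}-D(z)\|^2\lesssim\theta H+\frac{\sigma^2}{P\btau}+(\eta\btau)^2(\sigma^2+H).
\]
\end{proposition}
\noindent
Together they show that $\Psi$ decreases up to the error
\[
\mathcal{E}:=\underbrace{\gamma_x\btau\theta\chi^2}_{\text{client sampling}}
+\underbrace{\gamma_x\sigma^2/P}_{\text{data sampling}}
+\underbrace{(\eta\btau)^2(\sigma^2+\chi^2)}_{\text{client drift}} .
\]

\begin{proposition}[Descent of the envelope]\label{pps:descent}
There is $c_0>0$, depending only on the same parameters as $K$, such that if $\gamma_x\btau\le c_0$ and $\eta\btau\le c_0$, then
\[
\E\Psi(z^{(t+1)})\le\Psi(z)-\frac{\rho^{(t)}\gamma_x}{25\ell^2}\|\nabla\tPhi(x)\|^2+K\rho^{(t)}\gamma_x\mathcal{E}.
\]
\end{proposition}
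\noindent
Summing over the rounds gives the main theorem. Let $\Delta:=\tPhi(x^{(0)})-\inf\tPhi+\|z^{(0)}-z^*(x^{(0)})\|^2$.

\begin{theorem}\label{th:sim}
Suppose that Assumptions~\ref{as:convex}--\ref{as:weights} and \eqref{eq:ratio} hold, and that $0<\gamma_x\btau\le c_0$. For any local stepsizes, the iterates of \eqref{eq:server}, and in particular those of SimFBO, satisfy
\begin{align}\label{eq:master}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\tPhi(x^{(t)})\|^2\lesssim\frac{\Delta}{\gamma_x\btau T}+\mathcal{E}.
\end{align}
If moreover $\gamma_x=\Theta\big(\sqrt{P/(\btau T)}\big)$ and $\eta_x,\eta_y,\eta_v=\mathcal{O}\big(1/(\btau\sqrt T)\big)$, then
\begin{align}\label{eq:rate}
\min_{0\le t<T}\E\|\nabla\tPhi(x^{(t)})\|^2
=\mathcal{O}\Big(\frac{M_1(n-P)}{n}\sqrt{\frac{\btau}{PT}}\Big)+\mathcal{O}\Big(M_2\sqrt{\frac1{P\btau T}}\Big),
\end{align}
with $M_1=\chi^2$ and $M_2=\Delta+\sigma^2+\chi^2$. In particular, the bound \eqref{eq:source} holds. For $\epsilon\le1/P$, an $\epsilon$-stationary point is reached with sample complexity $\btau T=\mathcal{O}(P^{-1}\epsilon^{-2})$, in $T=\mathcal{O}(\epsilon^{-1})$ rounds if $P=n$ and in $T=\mathcal{O}(P^{-1}\epsilon^{-2})$ rounds if $P<n$.
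\end{theorem}

\noindent
We add three remarks on the relation to Theorem~1 of~\cite{simfbo}.

First, the stepsize conditions have the same form as those in Appendix~D.5 there: the same orders in $P,\btau,T$, sufficiently large constant ratios, and a constant cap on $\rho^{(t)}\gamma_x=\Theta(\gamma_x\btau)$. The range $\epsilon\le1/P$ corresponds to the condition $T\gg P$ used there. The values of the thresholds and of the $M_j$ differ from the original ones, and we have not optimized their dependence on $\kappa$. In both papers the initial gap is absorbed in the second term.

Second, the third term of \eqref{eq:source} is not needed. The drift part of $\mathcal{E}$ is $\mathcal{O}(1/T)$, and the cap makes this $\mathcal{O}(1/\sqrt{P\btau T})$. If one takes $\eta=\mathcal{O}(\btau^{-3/2}T^{-1/2})$, then \eqref{eq:master} gives \eqref{eq:source} term by term, with $M_2=\Delta+\sigma^2$ and $M_3=\sigma^2+\chi^2$.

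Third, our route avoids two difficulties in the original argument. Lemma~2 of~\cite{simfbo} applies strong convexity and the gradient bound to individual samples, although they are assumed only for the expectations. Lemma~8 there gives a squared drift of order $\eta^2\btau$, whereas a constant direction already produces order $\eta^2\btau^2$. Theorem~\ref{th:sim} shows that the stated rate is nevertheless correct.

\begin{theorem}\label{th:shro}
Suppose that the hypotheses of Theorem~\ref{th:sim} hold with $w=p$. Then all its conclusions hold for ShroFBO with the original objective $\Phi$ in place of $\tPhi$.
\end{theorem}
\noindent
Here the numbers of local steps may vary freely across clients and rounds, subject to Assumption~\ref{as:weights}.

\section{Related Work}
{\bf Bilevel optimization.} Chen, Sun and Yin~\cite{alset} used the smoothness of $y^*$ to reach the rate of SGD with stepsizes of equal order. Dagr\'eou et al.~\cite{soba} extended this to simultaneous updates along $D$, and Shen and Chen~\cite{stsa} to general coupled sequences. Higher-order smoothness is already known to be unnecessary on a single machine. Chen, Xiao and Balasubramanian~\cite{masoba} remove it by adding a moving average to the algorithm. Huang et al.~\cite{huang} remove it for the plain updates. They compare the trajectory with an auxiliary one whose target is frozen at the final time, and bound the tracking error by a weighted sum of distances to past iterates. Their work is the closest to ours in its use of a frozen target, but our comparison lasts for only one step. A recent analysis of a related single-loop method is~\cite{zhou}. These papers do not treat local steps or client sampling.

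\medskip\noindent
{\bf Envelopes as Lyapunov functions.} Davis and Drusvyatskiy~\cite{dd} analyze stochastic methods for weakly convex problems through the Moreau envelope, and \eqref{eq:square} below is their basic step. Envelopes also serve to smooth norms in contractive stochastic approximation~\cite{cmss}. In bilevel optimization, Hong et al.~\cite{ttsa} use the envelope of $\Phi$ in $x$ alone, together with a separate recursion for the tracking error and two timescales. We have not seen the envelope \eqref{eq:envelope} used before.

\medskip\noindent
{\bf Federated (bilevel) learning.} Proposition~\ref{pps:round} uses standard tools from federated optimization: drift bounds with separate client and server stepsizes~\cite{scaffold}, normalized aggregation~\cite{fednova}, and the variance of sampling without replacement, as in~\cite{sharma,simfbo}. Versions of Lemma~\ref{lm:basic}(a) appear in~\cite{soba,simfbo}. Niu et al.~\cite{niu} bound lower-level heterogeneity only at the solutions, in a decentralized setting. FedMSA~\cite{fedmsa} is another federated method with simultaneous updates; it uses variance reduction and assumes smooth solution maps.

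\section{Conclusion}
We have proved the convergence theorems for SimFBO and ShroFBO by viewing both as biased stochastic descent on one envelope. Minimizing over the reference point removes the tracking recursions, and with them the need for higher-order smoothness. Proposition~\ref{pps:direction} does not depend on how $D$ is estimated, so it may also be useful for compressed or asynchronous variants.

\newpage
\appendix
\noindent{\huge\bf Supplementary material}

\section{Proofs of Preliminary Lemmas}
\begin{lemma}[Basic bounds]\label{lm:basic}
For $z\in Z$ and arbitrary $z'$ and $u$:
\begin{itemize}
\item[(a)] $\|D_i(z')-D_i(z)\|\le L\|z'-z\|$, and hence the same holds for $D$;
\item[(b)] $\E\|\widehat D_i(z')-D_i(z')\|^2\le\sigma^2+8\sigma_{gg}^2\|z'-z\|^2$;
\item[(c)] $\|\nabla\tPhi(u)\|^2\le\sum_iw_i\|D_i(z^*(u))\|^2\le\chi^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to the sign of the $v$-block, the $x$- and $v$-blocks of $D_i$ form the vector $\nabla f_i-\nabla^2g_i\binom0v$.

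(a) The terms $\nabla f_i$ and $\nabla_yg_i$ each change by at most $L_1\|z'-z\|$. The remaining term changes by
\[
\nabla^2g_i(x',y')\tbinom{0}{v'-v}+\big(\nabla^2g_i(x',y')-\nabla^2g_i(x,y)\big)\tbinom0v ,
\]
which has norm at most $(L_1+rL_2)\|z'-z\|$.

(b) The $y$-block contributes at most $\sigma_g^2$, and each other block at most $2\sigma_f^2+2\sigma_{gg}^2\|v'\|^2$. Now use $\|v'\|^2\le2r^2+2\|z'-z\|^2$.

(c) The first inequality is \eqref{eq:hyper} with Jensen's inequality. At $z^*(u)\in Z$, the $x$- and $v$-blocks of $D_i$ together have norm at most $L_f+rL_1$, and Assumption~\ref{as:het} bounds the $y$-blocks.
\end{proof}

\begin{lemma}[Monotonicity]\label{lm:mono}
For any $z$ and $u$, the vector $e=z-z^*(u)$ satisfies
\begin{align}\label{eq:mono}
\ell\langle e_y,D_y(z)\rangle+\langle e_v,D_v(z)\rangle\ge\frac{\mu_g}2\big(\|e\|^2-\ell^2\|e_x\|^2\big).
\end{align}
In particular, $z^*$ is $\ell$-Lipschitz.
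\end{lemma}
\begin{proof}
The block $D_y$ is $\mu_g$-strongly monotone in $y$ and does not depend on $v$. The block $D_v$ is $\mu_g$-strongly monotone in $v$. Both vanish at $z^*(u)\in Z$. Using Lemma~\ref{lm:basic}(a) at this point and $Lab\le\frac{\mu_g}2(a^2+\kappa^2b^2)$, we get
\begin{align*}
\langle e_y,D_y(z)\rangle&\ge\mu_g\|e_y\|^2+\big\langle e_y,D_y(x,\widetilde y^*(u),\widetilde v^*(u))\big\rangle
\ge\tfrac{\mu_g}2\big(\|e_y\|^2-\kappa^2\|e_x\|^2\big),\\
\langle e_v,D_v(z)\rangle&\ge\mu_g\|e_v\|^2+\big\langle e_v,D_v(x,y,\widetilde v^*(u))\big\rangle
\ge\tfrac{\mu_g}2\big(\|e_v\|^2-\kappa^2\|e_x\|^2-\kappa^2\|e_y\|^2\big).
\end{align*}
Add $\ell$ times the first line to the second. Since $\ell-\kappa^2=1$ and $\kappa^2(\ell+1)=\ell^2-1$, this gives \eqref{eq:mono}. For $z=z^*(x)$ the left side of \eqref{eq:mono} is zero, so $\|z^*(x)-z^*(u)\|\le\ell\|x-u\|$.
\end{proof}

\section{Proofs of Theorem~\ref{th:sim}}
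\subsection{Descent Direction}
\begin{proof}[Proof of Proposition~\ref{pps:direction}]
Take a unit vector $d$ and $s>0$, and let $\delta:=z^*(u+sd)-z^*(u)$. Then $\delta_x=sd$, and $\|\delta\|\le\ell s$ by Lemma~\ref{lm:mono}. By \eqref{eq:ratio}, the $y$- and $v$-weights in $W$ are at most $L/\ell$. Since $u$ is a minimizer,
\[
0\le\tPhi(u+sd)-\tPhi(u)-\langle We,\delta\rangle+\tfrac12\|\delta\|_W^2
\le s\big\langle\nabla\tPhi(u)-3\ell Le_x,\,d\big\rangle+sL\|e\|+o(s).
\]
Dividing by $s$, letting $s\to0$ and minimizing over $d$ gives
\begin{align}\label{eq:opt}
\|\nabla\tPhi(u)-3\ell Le_x\|\le L\|e\| .
\end{align}
By \eqref{eq:hyper} and Lemma~\ref{lm:basic}(a), it follows that $\|D_x(z)-3\ell Le_x\|\le2L\|e\|$. We square this inequality and drop $\|D_x(z)\|^2$, and we multiply \eqref{eq:mono} by $8\kappa L$. The results are
\begin{align*}
3\ell L\langle e_x,D_x(z)\rangle&\ge\tfrac92\ell^2L^2\|e_x\|^2-2L^2\|e\|^2,\\
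8\kappa\ell L\langle e_y,D_y(z)\rangle+8\kappa L\langle e_v,D_v(z)\rangle&\ge4L^2\|e\|^2-4\ell^2L^2\|e_x\|^2 .
\end{align*}
The left sides add up to $\langle We,\Gamma D(z)\rangle$, and the right sides to at least $2L^2\|e\|^2$. This is the first claim.

By \eqref{eq:hyper} and \eqref{eq:opt}, $\|D(z^*(u))\|\le4\ell L\|e\|$. Both $z$ and $z^*(x)$ lie within distance $\ell\|e\|$ of $z^*(u)$. So Lemma~\ref{lm:basic}(a) bounds both $\|D(z)\|$ and $\|D(z^*(x))\|=\|\nabla\tPhi(x)\|$ by $5\ell L\|e\|$.
\end{proof}

\subsection{Bounds of Client Drift and Aggregation}
\begin{proof}[Proof of Proposition~\ref{pps:round}]
We omit the index $t$. Let every client run \eqref{eq:local}, whether sampled or not. This does not change $h$, and the set $C$ is independent of all the local runs. Put
\[
\widetilde w_i:=\frac nPw_i\le\frac\beta P,\qquad
\pi_{ik}:=\frac{a_i^{k}}{\|a_i\|_1}\le\frac{\beta^2}{\btau},\qquad
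s:=\beta\eta\btau,\qquad m_i:=2\sigma^2+4\|D_i(z)\|^2 .
\]
We claim that for all $k$,
\begin{align}\label{eq:drift}
\E\|z_i^k-z\|^2\le s^2m_i\qquad\text{and}\qquad\E\|\widehat D_i(z_i^k)\|^2\le m_i .
\end{align}
If the second bound holds at all steps before $k$, then \eqref{eq:local} and Minkowski's inequality give the first at step $k$, because $\eta\|a_i\|_1\le s$. Unbiasedness, Lemma~\ref{lm:basic}(a,b) and $(2L+4\sigma_{gg})s\le1$ then give
\[
\E\|\widehat D_i(z_i^k)\|^2\le2\|D_i(z)\|^2+\sigma^2+(2L^2+8\sigma_{gg}^2)s^2m_i\le m_i .
\]
So \eqref{eq:drift} holds by induction. Write $Q:=s^2\sum_iw_im_i\lesssim(\eta\btau)^2(\sigma^2+H)$.

Now split $h-D(z)=U+N+B$, where
\begin{gather*}
U:=\sum_{i\in C}\widetilde w_iD_i(z)-D(z),\qquad
N:=\sum_{i\in C}\sum_k\widetilde w_i\pi_{ik}\big(\widehat D_i(z_i^k)-D_i(z_i^k)\big),\\
B:=\sum_{i\in C}\sum_k\widetilde w_i\pi_{ik}\big(D_i(z_i^k)-D_i(z)\big).
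\end{gather*}
If $P=n$, then $U=0$. Otherwise the variables $\frac nP\mathbf 1_{i\in C}$ have mean $1$, variance $\frac{n-P}P$ and pairwise covariance $-\frac{n-P}{P(n-1)}$. Hence $\E U=0$ and
\[
\E\|U\|^2=\frac{n-P}{P(n-1)}\Big(n\sum_iw_i^2\|D_i(z)\|^2-\|D(z)\|^2\Big)\le2\beta\theta H .
\]
Given $C$, the summands of $N$ are martingale differences in $k$ and are independent across clients. They are therefore centered and orthogonal. For $B$ we use the Cauchy--Schwarz inequality, noting that its weights sum to at most $\beta$. With Lemma~\ref{lm:basic}(a,b) and \eqref{eq:drift}, we obtain
\begin{align*}
\E\|N\|^2&=\sum_{i,k}w_i\widetilde w_i\pi_{ik}^2\,\E\|\widehat D_i(z_i^k)-D_i(z_i^k)\|^2\le\frac{\beta^3}{P\btau}\big(\sigma^2+8\sigma_{gg}^2Q\big),\\
\E\|B\|^2&\le\beta\sum_{i,k}w_i\pi_{ik}\,\E\|D_i(z_i^k)-D_i(z)\|^2\le\beta L^2Q .
\end{align*}
The first claim follows from $\E h-D(z)=\E B$. The second follows by adding the three bounds, since $P\btau\ge1$.
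\end{proof}

\subsection{Descent in the Lyapunov Function}
\begin{proof}[Proof of Proposition~\ref{pps:descent}]
Write $h=h^{(t)}$ and $\alpha:=\rho^{(t)}\gamma_x\le\beta\gamma_x\btau$. Take $c_0$ small enough that $\alpha\le1$ and Proposition~\ref{pps:round} applies. Let $u$ and $e$ be as in Proposition~\ref{pps:direction}. The projection $\Pi$ acts only on the $v$-block, where $W$ is a multiple of the identity, so it does not increase the $W$-distance to $z^*(u)\in Z$. Using the same $u$ at the new iterate gives
\begin{align}\label{eq:square}
\Psi(z^{(t+1)})\le\tPhi(u)+\tfrac12\|e-\alpha\Gamma h\|_W^2
=\Psi(z)-\alpha\langle We,\Gamma h\rangle+\tfrac{\alpha^2}2\|\Gamma h\|_W^2 .
\end{align}
By Proposition~\ref{pps:direction} and Young's inequality,
\[
\E\langle We,\Gamma h\rangle\ge\tfrac32L^2\|e\|^2-K\|\E h-D(z)\|^2,\qquad
\E\|\Gamma h\|_W^2\lesssim\|e\|^2+\E\|h-D(z)\|^2 .
\]
Now apply Proposition~\ref{pps:round}, in which $H\le2\chi^2+2L^2\|e\|^2$ by Lemma~\ref{lm:basic}(a,c). Since $\theta\le1$ and $\alpha\le\min\{1,\beta\gamma_x\btau\}$,
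\[
\E\Psi(z^{(t+1)})\le\Psi(z)-\alpha\Big[\tfrac32L^2-K\big(\gamma_x\btau+(\eta\btau)^2\big)\Big]\|e\|^2+K\alpha\mathcal{E},
\]
where $K$ does not depend on $c_0$. Decrease $c_0$ until $K(c_0+c_0^2)\le L^2/2$. The bracket is then at least $L^2$, and $L^2\|e\|^2\ge\|\nabla\tPhi(x)\|^2/(25\ell^2)$ by Proposition~\ref{pps:direction}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sim}}
\begin{proof}
If $\eta\btau>c_0$, then \eqref{eq:master} is immediate, because $\|\nabla\tPhi\|^2\le\chi^2\le\mathcal{E}/c_0^2$ by Lemma~\ref{lm:basic}(c). Otherwise, apply Proposition~\ref{pps:descent} conditionally on $z^{(t)}\in Z$. Its statement does not involve $u$, and $\Psi$ is Borel as an infimum of continuous functions, so we may take expectations and sum over $t$. We have $\Psi\ge\inf\tPhi$, and the choice $u=x^{(0)}$ in \eqref{eq:envelope} gives $\Psi(z^{(0)})-\inf\tPhi\lesssim\Delta$. Since $\btau/\beta\le\rho^{(t)}\le\beta\btau$, this proves \eqref{eq:master}.

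For the stated stepsizes,
\[
\gamma_x\btau\theta=\mathcal{O}\Big(\frac{n-P}n\sqrt{\frac{\btau}{PT}}\Big),\qquad
\frac1{\gamma_x\btau T}+\frac{\gamma_x}P=\mathcal{O}\Big(\frac1{\sqrt{P\btau T}}\Big),\qquad
(\eta\btau)^2=\mathcal{O}\Big(\frac1T\Big).
\]
The cap $\gamma_x\btau\le c_0$ gives $1/T\le c_0/(\gamma_x\btau T)$, and \eqref{eq:rate} follows.

Finally, let $\epsilon\le1/P$ and let $A$ be a large constant. If $P=n$, take $\btau=\Theta(1/(n\epsilon))$ and $T=\lceil A/\epsilon\rceil$. If $P<n$, take $\btau=\Theta(1)$ and $T=\lceil A/(P\epsilon^2)\rceil$. In both cases $\gamma_x\btau=\Theta(\sqrt{P\btau/T})=\mathcal{O}(A^{-1/2})$, and the right side of \eqref{eq:rate} is $\mathcal{O}(A^{-1/2}\epsilon)$. For $A$ large enough, the cap therefore holds and the error is at most $\epsilon$, with $\btau T=\mathcal{O}(P^{-1}\epsilon^{-2})$.
\end{proof}

\section{Proof of Theorem~\ref{th:shro}}
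\begin{proof}
Theorem~\ref{th:sim} was proved for the recursion \eqref{eq:server} with any fixed weights $w$. ShroFBO is this recursion with $w=p$, and then $\tPhi=\Phi$.
\end{proof}

\end{document}
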